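# Let's Not Show the Whole Batch: What a Strategic Overseer Learns from Shuffled Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual evaluation pays an overseer for telling real response pairs from shuffled ones. When each pair is judged in isolation, the expected payment is at most the total variation mutual information (TVD-MI) $\tau$. Shuffled pairs, however, usually reuse the responses of the real ones. We determine how much an overseer can earn by reading the queries together. When all pairs in a batch are queried, the worst case is exactly $1-(1-\tau)^4$ for two items and tends to $1-(1-\tau)^3$ as the batch grows. After one random reshuffle of a large batch, any dependence at all yields an almost perfect score. After $k\ge2$ reshuffles, the worst case is $2\tau\log_k(1/\tau)+O_k(\tau)$. We also give a certificate for TVD-MI that remains valid against such an overseer.

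## 1 Introduction

If an evaluator is paid the score it produces, what stops it from overstating that score? In the mutual evaluation game of Robertson and Koyejo (2026), the answer is an inequality. The overseer labels pairs of responses as real (same source) or shuffled (different sources). Its true positive and true negative rates satisfy $\mathrm{TPR}+\mathrm{TNR}-1\le\text{TVD-MI}$, so maximizing its pay only tightens a lower bound.

This inequality covers a critic that sees one pair at a time, as in their implementation. A critic with a long context can see much more. Shuffled pairs are commonly made by recombining a batch, and each response in the batch has exactly one true partner. Evidence about one query is therefore evidence about others.

We ask how much of the score can come from this leakage, and how the answer depends on the way the batch is shuffled.

**Our Results.** Table 1 summarizes the answers. None of the upper bounds depends on the size of the response alphabets.

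1. **Large batches do not remove the leak.** Querying all pairs inflates TVD-MI by a factor of at most four, and four is optimal at every batch size. At fixed $\tau$, the worst-case score converges to $1-(1-\tau)^3$.
2. **Random reshuffling allows unbounded inflation.** With $k\ge2$ shuffled queries per response, the worst-case factor is $2\log_k(1/\tau)+O_k(1)$.
3. **Small blocks restore a certificate.** Spending the same queries inside blocks of $k+1$ items, and correcting the score, gives a valid lower confidence bound.

**Roadmap.** Section 2 reviews earlier work. Section 3 defines the game, states the results and sketches the main arguments. Section 4 discusses their scope. Appendix A contains complete proofs.

## 2 Background and Related Work

**Peer Prediction and Oversight.** Multi-task peer prediction rewards agreement on a shared task and subtracts agreement across tasks (Shnayder et al., 2016; Kong and Schoenebeck, 2019; Schoenebeck and Yu, 2021). Its scoring function takes a single pair. Robertson and Koyejo (2026) make the overseer a player and, following McAllester and Stratos (2020), bound how large a valid certificate can be. Robertson (2026) studies related replication mechanisms and notes that their memoryless strategies are a substantive assumption.

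**Contrastive Learning.** Reshuffled batches and shared anchors are standard sources of negative examples (Belghazi et al., 2018; van den Oord et al., 2018). He et al. (2020) observed empirically that communication within a batch can let a network cheat. Our anchor formula is a small extension of the known bound $\mathrm{AUC}\le\frac12+\tau-\frac{\tau^2}2$ (see Sadasivan et al., 2023), and we include it as a baseline.

**Planted Matchings and Broken Samples.** The overseer's task is inference about a hidden matching. For independent edge weights, Moharrami et al. (2021) and Ding et al. (2021) locate the threshold for almost perfect recovery. Our result for one reshuffle parallels the case of average degree one in Ding et al., whose impossibility proof also uses alternating cycles. The broken sample problem places the observations on vertices, as we do, and has been studied for detection and recovery (Bai and Hsing, 2005; Jiao et al., 2025). Fan et al. (2026) study local approximations to matching posteriors.

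**Compound Decisions.** For independent decision problems with a known empirical distribution of parameters, joint decisions often gain little over separate ones (Hannan and Robbins, 1955; Greenshtein and Ritov, 2009). For all-pairs queries we find the same at every fixed response law, but not uniformly over laws.

**What is new here?** The matching literature analyzes given models and their thresholds. We bound the accuracy on a single edge over *all* laws with a given TVD-MI, including laws far too weak for recovery. To our knowledge this extremal problem has not been studied. We borrow the path and cycle cases of Sidorenko's inequality (Atkinson et al., 1960; Sidorenko, 1993), and second-moment counting of long cycles in random regular graphs (Robinson and Wormald, 1994).

*Table 1: Largest expected score when TVD-MI is at most $\tau$.*

| What the overseer sees | Worst-case score |
|---|---|
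| One pair | $\tau$ |
| One anchor with its candidates | $1-(1-\tau)^2$ |
| All pairs of $N$ items, $N\to\infty$ | $1-(1-\tau)^3$ |
| All pairs of two items | $1-(1-\tau)^4$ |
| A cyclic shift of $N$ items | $1-(1-\tau)^{2N}$ |
| $k\ge2$ reshuffles, $N\to\infty$ | $2\tau\log_k(1/\tau)+O_k(\tau)$ |
| One reshuffle, $N\to\infty$ | $1$ |

## 3 Theoretical Framework

### 3.1 Batch Evaluation Games

Two agents' responses to one source have joint law $P$ on finite alphabets. Write $Q=P_X\otimes P_Y$ and $I_{\rm TVD}(P)=\mathrm{TV}(P,Q)$. A batch consists of $N\ge2$ independent *items* $(X_i,Y_i)\sim P$. The query $(i,j)$ displays $(X_i,Y_j)$.

**Definition 3.1 (Query Designs).**

- $\mathsf{Anc}_N$ has the real query $(1,1)$ and the shuffled queries $(1,j)$ for $j\ge2$.
- $\mathsf{All}_N$ has all real queries $(i,i)$ and all shuffled queries $(i,j)$ with $i\ne j$.
- $\mathsf{Cyc}_N$ has all real queries and the shuffled queries $(i,i+1)$, with indices modulo $N$.
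- $\mathsf{Shuf}_{N,k}$ has all real queries and $kN$ shuffled ones. Each response has $k$ copies, called *ports*. A uniformly random bijection from $X$-ports to $Y$-ports gives the shuffled queries.

**Game Structure.**

1. **Nature** draws the items and, independently, the queries.
2. **Mechanism** shows the *view*. This is the bipartite multigraph of queries, with the responses written on its vertices. Vertices and edges have uniformly random names, and responses in no query are omitted.
3. **Overseer** knows $P$ and the design. It reads the view and assigns each query an acceptance probability.
4. **Payment** is the mean acceptance of real queries minus that of shuffled queries, $\hat J=\mathrm{TPR}+\mathrm{TNR}-1$.

The view tells the overseer when a response has been reused. For long texts, comparing strings typically reveals this.

**Definition 3.2 (Batch Value).** For a design $\mathcal D$, let $V_{\mathcal D}(P)$ be the largest expected payment, and let
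$$\Psi_{\mathcal D}(\tau)=\sup\{V_{\mathcal D}(P):I_{\rm TVD}(P)\le\tau\}.$$
Throughout, $0<\tau<1$ and $\rho=1-\tau$.

Let $\mu_1$ be the law of the view with a uniformly chosen real query marked. Define $\mu_0$ in the same way with a shuffled query. Since names are random, we may regard marked views up to isomorphism. A strategy is a $[0,1]$-valued function $r$ of the marked view, and it earns $\mathbb E_{\mu_1}r-\mathbb E_{\mu_0}r$. Hence
$$V_{\mathcal D}(P)=\mathrm{TV}(\mu_1,\mu_0)=1-\|\mu_1\wedge\mu_0\|,\tag{1}$$
where $\|\cdot\|$ is the $\ell^1$ norm and $\wedge$ is the pointwise minimum.

Garbling responses independently is a channel on marked views, so $V_{\mathcal D}$ still obeys data processing. What batching can break is the interpretation of the payment as a lower bound on TVD-MI.

### 3.2 Limits for Deterministic Designs

**Proposition 3.3 (Anchors and Shifts).** For every $N\ge2$,
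$$\Psi_{\mathsf{Anc}_N}(\tau)=1-\rho^2,\qquad\Psi_{\mathsf{Cyc}_N}(\tau)=1-\rho^{2N}.$$

**Theorem 3.4 (All Pairs).** For every $N\ge2$,
$$1-\rho^3\ \le\ \Psi_{\mathsf{All}_N}(\tau)\ \le\ \min\Big\{1-\rho^4,\ 1-\rho^3+\frac2{\sqrt N}\Big\}.$$
The value $1-\rho^4$ is exact for $N=2$, and $\lim_{\tau\to0}\Psi_{\mathsf{All}_N}(\tau)/\tau=4$ for every $N$. If $P\le TQ$ pointwise, then
$$V_{\mathsf{All}_N}(P)\le I_{\rm TVD}(P)+2T/\sqrt N.$$

*Proof sketch.* In the worst source, a real pair is recognizably real with probability $\tau$, and a shuffled pair is recognizably false with probability $\tau$. A shuffled query is exposed if it is recognizably false or if either of its responses is recognizably paired elsewhere. This gives the exponent three. For the converse, we must hide the two true partners that a shuffled query leaves behind in the batch. We do so by re-pairing them with the responses of another item. ∎

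The last assertion shows that persistent inflation requires large likelihood ratios. A rare detail quoted in both responses produces such a ratio.

### 3.3 Limits for Random Reshuffling

**Theorem 3.5 (Reshuffling).**

(a) If $I_{\rm TVD}(P)>0$, then $V_{\mathsf{Shuf}_{N,1}}(P)\to1$ as $N\to\infty$.

(b) For every $k\ge2$ there is a constant $C_k$ such that, for all $\tau$,
$$\limsup_{N\to\infty}\Big|\Psi_{\mathsf{Shuf}_{N,k}}(\tau)-2\tau\log_k\frac1\tau\Big|\le C_k\tau.$$

*Proof sketch for (b).* Near the marked query, the view is a tree. Changing the status of that query changes the number of real edges at each distance by exactly two. Each distance is therefore worth about $2\tau$, until unrelated evidence swamps the signal at distance $\log_k(1/\tau)$.

For the converse, we exchange real and shuffled edges along a long alternating cycle through the marked query. The first $\log_k(1/\tau)$ edges in each direction cost $\tau$ apiece. The rest cost $O_k(\tau)$ in total, because the overseer cannot tell which branch the cycle follows. ∎

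### 3.4 Implementing a Valid Certificate

A block of $k+1$ items with all pairs queried uses the same number of queries per response as $k$ reshuffles. Its inflation factor is at most four, and its score can be corrected without knowing $P$.

**Corollary 3.6 (Block Certificate).** Run $\mathsf{All}_N$ on $n$ independent blocks and show all of them to the overseer. Let $\hat J$ be the average payment and $\epsilon=\sqrt{5\ln(1/\delta)/(2n)}$. For every $P$ and every overseer, with probability at least $1-\delta$,
$$I_{\rm TVD}(P)\ge1-\big(1-(\hat J-\epsilon)_+\big)^{1/4}.$$

For blocks of two items, this correction is the exact inverse of the worst-case curve.

## 4 Discussion

Randomizing the negatives over a large batch might seem the safest design. Against an overseer that reads the batch, its worst case at weak signals is much worse than that of small blocks. In a block, a false pairing has an alternative explanation that changes only four edges. In a sparse random graph, the alternatives typically change a long cycle, which gives many opportunities for detection.

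### 4.1 Limitations and Future Directions

**Optimal overseers.** The results describe what an overseer can earn when it knows $P$. We have not tested whether language models find these strategies. Experiments that judge each pair in a separate call are unaffected.

**Remaining gaps.** We have not determined the exact all-pairs curve for finite $N\ge3$. Theorem 3.5 fixes $k$ before taking $N\to\infty$, and it does not identify the term of order $\tau$.

## 5 Conclusions

A real-versus-shuffled score depends on the query design once the overseer can compare queries. All-pairs designs inflate TVD-MI by at most a constant factor, while a fixed number $k\ge2$ of reshuffles allows a logarithmic one. Shuffling within small blocks keeps the score certifiable.

## A Proofs

Discard symbols of marginal probability zero, and set
$$L=P/Q,\qquad W=\min(L,1),\qquad w=W/L.$$
A ratio with zero denominator is zero. Unless stated otherwise, integrals and densities take each response independently with its own marginal. If $I_{\rm TVD}(P)\le\tau$, then
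$$\int W=\mathbb E_Pw=1-I_{\rm TVD}(P)\ge\rho.$$
Let $\lambda=\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of the operator $L^2(P_Y)\to L^2(P_X)$ with kernel $W$. Then $\lambda\le1$, and testing on constants gives $\lambda\ge\rho$.

### A.1 The Extremal Source

One family of sources gives all the lower bounds on $\Psi$. Since $\Psi$ is nondecreasing, it suffices to treat rational $\tau$ and approximate from below.

**Lemma A.1.** For rational $\tau$, there is a sequence of laws with $I_{\rm TVD}\le\tau$, and functions $\chi(x,y)\in\{-1,0,1\}$, with the following property. For fixed $N$, the signs $\chi_{ij}=\chi(X_i,Y_j)$ converge jointly to independent variables, with $\chi_{ii}\sim\mathrm{Ber}(\tau)$ and $-\chi_{ij}\sim\mathrm{Ber}(\tau)$ for $i\ne j$.

*Proof.* Let $q\to\infty$ with $\tau q$ an integer. Take $X=(s,u)\in[q]^2$ and $Y=(t,H)$, where $t\in[q]$ and $H\subset[q]$ has size $\rho q$. Give $P$ the density
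$$L=\tau q\,\mathbf 1\{s=t\}+\mathbf 1\{u\in H\}$$
with respect to the uniform law. Its marginals are uniform, and $I_{\rm TVD}(P)=\tau(1-1/q)$. Set $\chi=1$ if $s=t$. Otherwise set $\chi=0$ if $u\in H$ and $\chi=-1$ if $u\notin H$.

Each item is uniform subject to $s=t$ with probability $\tau$, and otherwise uniform subject to $u\in H$. Condition on these choices. With probability tending to one, the $u_i$ are distinct and the only equalities $s_i=t_j$ are the forced ones. Given the $u_i$, the sets $H_j$ are independent, and each is uniform or uniform subject to containing $u_j$. The indicators $\mathbf 1\{u_i\in H_j\}$ for $i\ne j$ therefore converge to independent $\mathrm{Ber}(\rho)$ variables. ∎

Our strategies for this source use only the graph and the signs. We compute their payments under the limiting law.

### A.2 Proof of Proposition 3.3

**Anchor.** Let $(x,y_1)$ be marked, and list the other candidates in random order. The densities of $\mu_1$ and $\mu_0$ are $L(x,y_1)$ and $\frac1{N-1}\sum_{j\ge2}L(x,y_j)$. Both dominate $W(x,y_1)\frac1{N-1}\sum_{j\ge2}W(x,y_j)$. By Jensen's inequality this has integral at least $\rho^2$, and (1) gives the upper bound.

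For the lower bound, use the *elimination strategy*. Accept a query if its sign is $1$, or if its sign is $0$ and it touches no query of sign $1$. The real query is always accepted. The query $(1,j)$ is accepted exactly when $\chi_{1j}=\chi_{11}=0$, which has probability $\rho^2$.

**Cyclic shift.** The marked view is a cycle of $2N$ edges. The two densities are the products of $L$ over its two alternating halves. Both dominate the product of $W$ over all edges, whose integral is $\sum_i\lambda_i^{2N}\ge\rho^{2N}$.

For the lower bound, accept a query if its half has no sign $-1$ and the other half has no sign $1$. Real queries are always accepted, and shuffled ones are accepted with probability $\rho^{2N}$. ∎

### A.3 Proof of Theorem 3.4

A marked view consists of the marked pair $(x,y)$ and the two multisets of remaining responses.

**Lemma A.2.** For $T\ge1$, let $U=\min(L,T)$, $a(x)=\int U(x,y)\,dy$ and $b(y)=\int U(x,y)\,dx$. Then
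$$V_{\mathsf{All}_N}(P)\le1-\int W(x,y)a(x)b(y)+\frac{2T}{\sqrt N}.$$

*Proof.* Note that $a,b\le1$, so the case $N=2$ is trivial. Let $N\ge3$.

Under $\mu_0$, let $y'$ and $x'$ be the true partners of $x$ and $y$. These four responses have density $L(x,y')L(x',y)$. The other $N-2$ items $(x_i,y_i)$ are independent with law $P$. Replace the density of the four responses by
$$U(x',y)W(x,y)U(x,y').$$
This gives a measure $\nu\le\mu_0$ on marked views. The marginal density of $(x',y')$ is
$$K(x',y')=\int U(x',y)W(x,y)U(x,y')\,dx\,dy,$$
and $\|\nu\|=\int K=\int Wab\le1$.

**Selecting a third item.** Form $\nu'$ by inserting the further weight
$$h(x_1,y_1)=\frac{U(x',y_1)\,w(x_1,y_1)\,U(x_1,y')}{K(x',y')}.$$
Where $K>0$, we have $\mathbb E_Ph=1$ and $0\le h\le T^2/K$, so $\mathbb E_Ph^2\le T^2/K$. The view is symmetric in the $N-2$ items. We may therefore replace $h(x_1,y_1)$ by its average over those items without changing $\nu'$. It follows that
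$$\|\nu'-\nu\|\le\int K\sqrt{\frac{T^2}{K(N-2)}}\le\frac T{\sqrt{N-2}}.$$

**Re-pairing.** Now regard $\xi=(x',y_1)$ and $\xi'=(x_1,y')$ as items, which leaves the view unchanged. With respect to $Q\otimes P^{\otimes(N-1)}$, the measure defining $\nu'$ has density $W(x,y)G_{x,y}(\xi,\xi')$, where
$$G_{x,y}(\xi,\xi')=\frac{U(x',y)U(x,y')W(x_1,y_1)}{K(x',y')}\cdot\frac{U(\xi)}{L(\xi)}\cdot\frac{U(\xi')}{L(\xi')}.$$
Integrating out $x_1,y_1$ cancels $K$, so $\mathbb E_{P\otimes P}G_{x,y}\le a(x)b(y)\le1$. Also $G_{x,y}\le T^2/K$, and $(x',y')$ still has density $K$. Hence
$$\int W(x,y)\,\mathbb EG_{x,y}^2\le\int_{K>0}\frac{T^2}K\,K\le T^2.$$

By symmetry, we may replace $G_{x,y}$ by its average over ordered pairs of the $N-1$ items. This is a U-statistic of order two, so its variance is at most $2\,\mathbb EG_{x,y}^2/(N-1)$ (Hoeffding, 1948). Let $\nu''$ be the measure on views obtained from the density $W(x,y)\,\mathbb EG_{x,y}$. By Cauchy–Schwarz,
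$$\|\nu'-\nu''\|\le T\sqrt{2/(N-1)}.$$
The density of $\nu''$ is at most $L(x,y)$, so $\nu''\le\mu_1$.

The three measures have equal mass. Therefore
$$\|\mu_0\wedge\mu_1\|\ge\|\nu\|-\tfrac12\|\nu-\nu''\|\ge\int Wab-T\sqrt{3/N},$$
and (1) finishes the proof. ∎

**Upper bounds.** Take $T=1$. Hölder's inequality gives the three-edge path inequality
$$\rho^3\le\Big(\int W\Big)^3\le\int Wab\,\int\frac Wa\,\int\frac Wb\le\int Wab.$$
This proves the bound $1-\rho^3+2/\sqrt N$. If instead $L\le T$, then $a=b=1$, which proves the last assertion of the theorem.

Adding an independent item to the multisets maps both marked laws for $N$ to those for $N+1$. Thus $V_{\mathsf{All}_N}$ is nonincreasing in $N$. Since $\mathsf{All}_2=\mathsf{Cyc}_2$, Proposition 3.3 gives the bound $1-\rho^4\le4\tau$, and shows that $1-\rho^4$ is exact for $N=2$.

**Lower bounds.** The elimination strategy accepts every real query. It accepts a shuffled query $(i,j)$ exactly when $\chi_{ii}=\chi_{ij}=\chi_{jj}=0$. It therefore earns $1-\rho^3$.

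For the slope at zero, reject everything unless exactly one of the $N^2$ signs is nonzero.

- If that sign is $1$, accept its query and all queries disjoint from it. The payment is $2/N$.
- If that sign is $-1$, accept the other queries in its row and column. Two are real and $2N-4$ are shuffled, so the payment is $2/(N(N-1))$.

There are $N$ positions of the first kind and $N(N-1)$ of the second. The expected payment is $4\tau\rho^{N^2-1}$, which gives the limit four. ∎

### A.4 Proof of Theorem 3.5: Strategies for the Overseer

**Part (a).** The view is a union of alternating cycles. The number $n$ of items on the marked query's cycle is uniform on $[N]$. Accept the query if the average of $\mathbf 1\{L>1\}$ on its half of the cycle exceeds the average on the other half. For $n\ge2$, the means on the real and shuffled halves differ by $I_{\rm TVD}(P)$. Both variances are $O(1/n)$, since each term is independent of all but at most two others in its half. Chebyshev's inequality shows that the error probability tends to zero.

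**Lower bound in (b).** Put $\Lambda=\log_k(1/\tau)$ and $J=\lfloor\Lambda\rfloor$. Use Lemma A.1, and then let $N\to\infty$. With probability $1-o(1)$, the ball of radius $J+1$ around the marked edge $e$ is a tree. It has $2k^j$ edges at distance $j\ge1$, where edges touching $e$ have distance one.

Let $b=1$ if $e$ is real and $b=0$ otherwise. Every vertex meets exactly one real edge. The number $a_j$ of real edges at distance $j$ thus satisfies
$$a_1=2-2b,\qquad a_j=2k^{j-1}-a_{j-1}\quad(j\ge2).$$
Changing $b$ from $0$ to $1$ changes $a_j$ by $2(-1)^j$.

Let $S_0$ be the sign of $e$, and let $S_j$ be $(-1)^j$ times the sum of the signs at distance $j$. We can couple the two hypotheses so that
$$S_j=R_j+B_j\ \text{ if }b=1,\qquad S_j=R_j-B_j\ \text{ if }b=0.$$
Here $R_0=0$, $B_0\sim\mathrm{Ber}(\tau)$, and $B_j\sim\mathrm{Bin}(2,\tau)$ for $j\ge1$. The variable $R_j$ collects the other edges at distance $j$, and all these variables are independent.

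Accept if the first nonzero term of $S_0,\dots,S_J$ is positive, and reject if it is negative. Output $\frac12$ if all terms vanish. This rule is nondecreasing in each coordinate, so its output under $b=1$ is at least its output under $b=0$.

The outputs differ by one if $B_j$ is the first nonzero term of $B_0,B_1,\dots$ and $R_1=\dots=R_j=0$. These events are disjoint. For the $j$th to occur, it suffices that $B_j>0$ and that at most $4k^j$ specified other signs vanish. The expected payment is therefore at least
$$\sum_{j=1}^J(2\tau-\tau^2)(1-4k^j\tau)-o(1)\ge2\tau\Lambda-O(\tau)-o(1),$$
since $\sum_{j\le J}k^j\le2/\tau$. ∎

### A.5 Proof of Theorem 3.5: The Upper Bound

Fix $k\ge2$. By enlarging $C_k$, we may assume that $\tau\le1/10$ and $\Lambda\ge6$. In particular $k\rho^2\ge1.62$. Terms $o(1)$ refer to $N\to\infty$ with $\tau$ fixed, uniformly over laws with $I_{\rm TVD}(P)\le\tau$. Constants in $O(\cdot)$ depend only on $k$, except within the proof of Lemma A.3.

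**Weights on paths.** Let $\phi,\psi\ge0$ be unit top singular functions of $W$, on the $X$ and $Y$ sides respectively. The singular equations and $W\le1$ give $\lambda\phi\le1$ and $\lambda\psi\le1$. Hence $\int\lambda\phi\ge\int\lambda^2\phi^2\ge\rho^2$, and likewise for $\psi$. Also $\lambda_2^2\le1-\rho^2\le\lambda^2/4$.

For odd $n$, let $W_n(x,y)$ be the integral of the product of $W$ along an $n$-edge path from $x$ to $y$. Every row and column of $W$ has $L^2$ norm at most one. Applying the singular value decomposition to the middle $n-2$ edges gives
$$W_n\le\lambda^{n-2},\qquad|W_n(x,y)-\lambda^n\phi(x)\psi(y)|\le\lambda_2^{n-2}\qquad(n\ge3).\tag{2}$$
The first bound also holds for $n=1$.

Give an edge $f$ the weight $w_f=w$ if it is real and $w_f=W$ if it is shuffled, evaluated at its two responses. An *arc* is an alternating path whose first and last edges are real. It is a union of items, with one $X$ end $x$ and one $Y$ end $y$. For an arc $A$ and an alternating cycle $C$, define
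$$M_A=\phi(x)\psi(y)\prod_{f\in A}\frac{w_f}\lambda,\qquad g(C)=\prod_{f\in C}\frac{w_f}\lambda.$$

Write $\mathbb E[\,\cdot\mid A]$ for conditioning on the responses of $A$. Suppose $A$ has $n$ items, and $A'$ is an overlapping arc of the same alternating path. The singular equations give
$$\mathbb EM_A=1,\qquad\mathbb E[M_{A'}\mid A]=M_{A\cap A'},\qquad0\le M_A\le\rho^{-2n-1}.\tag{3}$$
Our cycles will have $\ell=\lceil(\ln N)^2\rceil$ items. By (2), for any fixed arc of the cycle,
$$\mathbb E[g\mid A]=M_A+o(1).\tag{4}$$

**Planting.** A *pattern* is a graph of real and shuffled edges in which the real edges form a perfect matching. To *plant* it, assign its real edges to distinct items, use ports for its shuffled edges, and match the remaining ports uniformly. To plant a path, first attach any missing real edges as pendant edges.

Plant a fixed tree pattern $F$. Let $A_0\subset F$ be an arc whose ends have $d,d'\ge1$ free ports. Let $\mathcal C$ be the set of alternating cycles with $\ell$ items that contain $A_0$ and no other vertex of $F$. For a function $h$ of the responses along such a cycle, put
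$$Z[h]=\frac1{\mathbb E|\mathcal C|}\sum_{C\in\mathcal C}h(C).$$
Let $\nu[h]$ be the signed measure on marked views obtained by weighting with $Z[h]$. By symmetry, the same measure results from planting $F\cup C$ and weighting with $h(C)$. In particular,
$$\|\nu[h]\|\le\mathbb E|Z[h]|\le\mathbb E|h|.$$

We will use the following *switching identity*: **the measure $\nu[g]$ is unchanged when real and shuffled edges are exchanged along the planted cycle.** Indeed, the planted graph and the number of free ports at each vertex are unchanged. In both cases, the weighted responses on $C$ have density $\prod_{f\in C}W(f)/\lambda$.

**Lemma A.3 (Second Moment).** Let $h_0$ be a uniformly bounded function of the responses on a fixed arc, and let $\alpha\in\{0,1\}$. Then
$$\mathbb E\big(Z[\alpha g-h_0]^2\big)=\sum_{A\supseteq A_0}p(A)\,\mathbb E\big(\alpha M_A-\mathbb E[h_0\mid A]\big)^2+o(1).$$
Here $p$ is a probability distribution. If $A$ adds $s$ and $s'$ items at the two ends of $A_0$, then $p(A)\le k^{2-s-s'}$. In particular, $Z[1]\to1$ in $L^2$.

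*Proof.* Constants here may depend on $F$ and on the bound for $h_0$. Write $h=\alpha g-h_0$.

Suppose $O(\ell)$ edges have been planted, and two ends have $c$ and $c'$ free ports. The expected number of alternating paths joining them through $t\le\ell$ new items is
$$(1+o(1))\,cc'\,(k^2N)^t(kN)^{-t-1}=(1+o(1))\,cc'k^{t-1}/N.\tag{5}$$
If $A_0$ has $n_0$ items, this gives $\mathbb E|\mathcal C|=(1+o(1))\,dd'k^{\ell-n_0-1}/N$.

For any fixed candidate cycle $C$, symmetry gives
$$\mathbb E\big(Z[h]^2\big)=\frac1{\mathbb E|\mathcal C|}\sum_{C'}\Pr(C'\in\mathcal C\mid C\in\mathcal C)\,\mathbb E[h(C)h(C')].$$
Since $g\le\rho^{-2\ell}$ and $\mathbb Eg=1+o(1)$, the term $C'=C$ contributes $O(N(k\rho^2)^{-\ell})=o(1)$.

Any other $C'$ meets $C$ in $m\ge1$ arcs, with $n$ items and $2n-m$ edges in total. The rest of $C'$ consists of $m$ connecting paths. By (2), the conditional mean of $g(C')$ given the responses on $C$ is at most $\rho^{-(2n-m)-2m}$. Hence
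$$\mathbb E|h(C)h(C')|=O(\rho^{-2n-m}).$$

There are at most $\ell^{3m}$ choices for the ordered endpoints and lengths of the connecting paths. For each choice, the count in (5) bounds the expected number of cycles by $2k^{\ell-n+m}N^{-m}$. After normalization, each choice contributes
$$O\Big(N\,(k\rho^2)^{-n}\big(k/(\rho N)\big)^m\Big).\tag{6}$$
The sum over $m\ge2$ is $O(\ell^6/N)=o(1)$.

For $m=1$, the shared arc $A$ contains $A_0$ and occupies the same positions in both cycles. An end of $A$ has $k-1$ free ports, unless it is an end of $A_0$, in which case it has $d-1$ or $d'-1$. By (5), the normalized count tends to $p(A)=p_d(s)p_{d'}(s')$, where
$$p_d(0)=1-\frac1d,\qquad p_d(s)=\frac{k-1}{d\,k^s}\quad(s\ge1).$$
These numbers sum to one and satisfy the stated bound.

The responses outside $A$ are independent, so $\mathbb E[h(C)h(C')]=\mathbb E\big(\mathbb E[h\mid A]^2\big)$. Now apply (4). By (6), the tail of the sum over $A$ is uniformly small, which proves the formula. The last assertion follows by taking $\alpha=0$ and $h_0=1$, since $\mathbb EZ[1]=1$. ∎

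The next lemma shows that the overseer can barely distinguish different assignments of statuses along a path, even when the path is pointed out to it. For a fixed path, call a word $\sigma$ of edge statuses *admissible* if no two real edges are adjacent. Let $\mu_\sigma$ be the law of the view with this path planted and marked.

**Lemma A.4 (Changing One Status).** Let admissible words $\sigma,\sigma'$ differ only at the edge $f$. Let $h$ be a uniformly bounded function of the responses on real edges of the path other than $f$. Then
$$\|h\mu_\sigma-h\mu_{\sigma'}\|\le O(\sqrt\tau)\,\mathbb E|h|+o(1).$$

*Proof.* In each planting, let $A_0$ be the smallest arc containing $f$. It is either $f$ itself or $f$ with two pendant real edges. Its ends have at least $k-1$ free ports. By the switching identity, both plantings give the same measure $\nu[g]$.

Lemma A.3 and (3) give
$$\mathbb E\big(Z[g-1]^2\big)\le\sum_{s,s'\ge0}k^{2-s-s'}\big(\rho^{-2(s+s')-5}-1\big)+o(1)=O(\tau)+o(1).$$
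Since $Z[1]\to1$, we get $\mathbb E|Z[g]-1|\le O(\sqrt\tau)+o(1)$.

Every cycle in $\mathcal C$ avoids the items on which $h$ depends, so $h$ is independent of $Z[g]$. Each of $h\mu_\sigma$ and $h\mu_{\sigma'}$ is therefore within $\mathbb E|h|\cdot\mathbb E|Z[g]-1|$ of $h\,\nu[g]$. ∎

*Proof of the upper bound.* Plant the marked edge $e$ with status $b\in\{0,1\}$. The resulting law is within $O(1/N)$ of $\mu_b$. Take $F=A_0$ to be the smallest arc containing $e$, and write $\nu_b[\cdot]$ for the weighted measures. Lemma A.3, the switching identity and (4) give
$$\|\nu_b[1]-\mu_b\|=o(1),\qquad\nu_0[g]=\nu_1[g]=:\nu,\qquad\|\nu\|=1+o(1).\tag{7}$$

Let $A_j$ add $j$ items at each end of $A_0$. Put $j_0=\lceil\Lambda/2\rceil$ and $j_1=\lceil2\Lambda\rceil$. We will show that
$$\|\nu-\nu_b[M_{A_{j_0}}]\|\le O(\tau)+o(1).\tag{8}$$

**Step 1: The far part of the cycle.** Apply Lemma A.3 with $\alpha=1$ and $h_0=M_{A_{j_1}}$. By (3), the term for $A$ vanishes if $A\subseteq A_{j_1}$. Otherwise it is at most $p(A)\,\mathbb EM_A^2$. Hence
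$$\|\nu-\nu_b[M_{A_{j_1}}]\|^2\le\sum_{\max(s,s')>j_1}k^{2-s-s'}\rho^{-2(s+s')-5}+o(1)=O(\tau^2)+o(1).$$
Here we used $k^{-j_1}\le\tau^2$ and $\rho^{-2j_1}=O(1)$.

**Step 2: Localizing one increment.** Pass from $A_{j_0}$ to $A_{j_1}$ one item at a time. Consider a step $A\to A^+$ that adds the $(j+1)$st item at the $X$ end, where $j_0\le j<j_1$. The $Y$ end is symmetric.

Let $\xi_i=(x_i,y_i)$, $i=1,2,3$, be the last three items of $A^+$, so that $A^+$ ends with $y_1x_1y_2x_2y_3x_3$. Then $M_{A^+}-M_A=Gh$, where
$$h=W(x_1,y_2)\,\Delta,\qquad\Delta=w(\xi_2)\big[\lambda^{-2}W(x_2,y_3)\,w(\xi_3)\,\phi(x_3)-\phi(x_2)\big].$$
The factor $G$ collects the remaining terms of $M_A$ and is independent of $(\xi_2,\xi_3)$.

The variables $w_f$, $\lambda\phi$ and $\lambda\psi$ lie in $[0,1]$ and have mean at least $1-2\tau$. The arc has $O(\Lambda)$ edges, and $\rho\le\lambda\le1$. It follows that $\mathbb E|G-1|=O(\Lambda\tau)$ and $\mathbb E|\Delta|=O(\tau)$. Thus
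$$\|\nu_b[Gh]-\nu_b[h]\|\le\mathbb E|G-1|\,\mathbb E|\Delta|=O(\Lambda\tau^2).\tag{9}$$
The singular equations give $\mathbb E[\Delta\mid\xi_1,\xi_2]=0$, so
$$\mathbb Eh=0,\qquad|h|=O(1),\qquad\mathbb E|h|=O(\tau),\qquad\mathbb Eh^2=O(\tau).\tag{10}$$

**Step 3: Hiding the increment.** The path from $e$ to $x_3$ consists of $e$, then $n\in\{2j-3,2j-2\}$ middle edges, then the five-edge block $y_1x_1y_2x_2y_3x_3$. Apply the last assertion of Lemma A.3 with the smallest arc containing this path planted. It shows that $\nu_b[h]$ is within $o(1)$ of $h\mu_\sigma$, where $\sigma$ is the alternating word and all marks except $e$ are forgotten.

Consider any other admissible word with the same statuses on $e$ and on the block. It can be reached from $\sigma$ by at most $2n$ single changes: first make every middle edge shuffled, and then make the required ones real. By Lemma A.4 and (10), replacing $\sigma$ by any mixture of these words costs $O(\Lambda\tau^{3/2})+o(1)$.

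We choose the mixture as follows. Plant only $e$. With probability $1-o(1)$, its neighborhood of radius $n+6$ is a tree, whose shape and statuses are determined by $b$. Let $\mathcal P$ be the set of paths in this tree that leave $e$ through the given endpoint, take any $n$ steps, and end with a five-edge alternating block whose first edge is real.

Following prescribed ports from $e$ leaves the other ports uniformly matched, and it revisits an item with probability $o(1)$. Marking a uniform member of $\mathcal P$ therefore gives a mixture of the required kind, up to $o(1)$. When that mark is forgotten, the weight $h$ becomes
$$\bar h=\frac1{|\mathcal P|}\sum_{\pi\in\mathcal P}h(\pi).$$

We have $|\mathcal P|\ge k^{n-1}(k-1)k^2\ge k^n$. Two blocks share an item only if their middle paths agree, and each middle path has $k^2$ blocks. By (10), $\mathbb E\bar h^2=O(\tau k^{-n})$. Combining this with (9) gives
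$$\|\nu_b[M_{A^+}]-\nu_b[M_A]\|\le O\big(\Lambda\tau^{3/2}+\sqrt\tau\,k^{-j}\big)+o(1).$$
Sum over both ends and over $j_0\le j<j_1$. The total is $O(\Lambda^2\tau^{3/2}+\sqrt\tau\,k^{-j_0})+o(1)=O(\tau)+o(1)$. Together with Step 1, this proves (8).

**Step 4: The near part of the cycle.** The arc $A_{j_0}$ has at most $2j_0+2$ items. Put $c=\rho^{4j_0+5}$. By (3), $cM_{A_{j_0}}\le1$, so $c\,\nu_b[M_{A_{j_0}}]\le\nu_b[1]$. From (7) and (8),
$$\|(c\nu-\mu_b)_+\|\le O(\tau)+o(1)\qquad(b=0,1).$$
Hence $\|\mu_0\wedge\mu_1\|\ge c-O(\tau)-o(1)$. By (1),
$$V_{\mathsf{Shuf}_{N,k}}(P)\le(4j_0+5)\tau+O(\tau)+o(1)=2\tau\Lambda+O(\tau)+o(1),$$
uniformly in $P$. ∎

### A.6 Proof of Corollary 3.6

Let $J_i\in[-1,1]$ be the payment on block $i$. Condition on all the views and on the overseer's randomness. The hidden matchings are then independent across blocks, and so are the $J_i$.

The conditional mean of $J_i$ is at most $v_i$, the best conditional payment given the view of block $i$ alone. The $v_i$ are independent, lie in $[0,1]$, and have mean $V=V_{\mathsf{All}_N}(P)$. Apply Hoeffding's lemma first conditionally to the $J_i$ and then to the $v_i$. For $t\ge0$, this gives
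$$\mathbb E\exp\Big(t\sum_i(J_i-V)\Big)\le\exp\big(nt^2/2+nt^2/8\big).$$
Therefore $\Pr(\hat J>V+\epsilon)\le e^{-2n\epsilon^2/5}=\delta$. Outside this event, Theorem 3.4 gives
$$(\hat J-\epsilon)_+\le1-\big(1-I_{\rm TVD}(P)\big)^4,$$
which rearranges to the claim. ∎
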